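# Limits of Estimating Gaussian Kernel Matrix Spectral Norm from Random Fourier Features Alone

Claude

*Autonomous unpublished manuscript*

***Abstract*—This paper studies how many random Fourier features are needed to estimate the spectral norm of a Gaussian kernel matrix of n data points, when the estimator sees only the n-by-q random feature matrix and the data may have any dimension. For every fixed relative error $\varepsilon\le 1/2$ and all large n, the worst-case answer is $q=n\exp(-\Theta(\varepsilon^{1/4}\sqrt{\ln n}))$. Thus no processing of the feature matrix saves a polynomial factor over the $O(n\ln n)$ features used by the standard estimator, and yet $o(n)$ features suffice.**

**Technically, the lower bound hides clusters whose strengths have equal power sums, and uses two rounds of information percolation to show that the features cannot reveal the strongest cluster. The upper bound combines a sparse eigenvalue with estimated matrix moments, and rests on a dimension-free tail bound for exponential sums at a Gaussian frequency. This estimator is not computationally efficient. Its role is to show that the lower bound is tight up to the constant in the exponent.**

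***Index Terms*—random feature, kernel matrix, spectral norm, minimax lower bound**

## I. Introduction

Random Fourier features [2] replace an n-by-n kernel matrix $K$ with an n-by-q matrix $Z$ such that $\mathbb E ZZ^T=K$. Cao, Shafaei, Yang and Lan [1] proposed to estimate $\|K\|$ from $Z$ alone. Their random feature-based power iteration (RFPI) computes $\|Z\|^2$ in $O(nq)$ time per iteration. They prove a relative error of $\tilde O(\ln n/\sqrt q)$ when $\|K\|=\Theta(n)$, and leave open how to improve the tradeoff between variance and efficiency.

This paper asks how far that approach can go: if we may compute anything at all from $Z$, how small can $q$ be?

Let $r=n/\|K\|$. The matrix Bernstein inequality shows that $\|Z\|^2$ has relative error $\varepsilon$ once $q=O(r\varepsilon^{-2}\ln n)$ [3, Sec. 6.5]. Known lower bounds address other tasks, such as approximating the whole matrix by $ZZ^T$ [4] or estimating one kernel value [5]. They leave room for a much better estimator of the single number $\|K\|$. Indeed, spectral moments can be estimated from fewer samples than the matrix itself [6], [7], and a Gaussian kernel matrix is entrywise positive, which helps algorithms that read the data points [8], [9]. Those algorithms, and ones that query entries of $K$ [10], lie outside the model studied here. To our knowledge, the minimax number of features for norm estimation was not known.

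This paper makes three contributions, all for the Gaussian kernel with i.i.d. features and data of unrestricted dimension. First, we show that every estimator needs $n\exp(-O(\varepsilon^{1/4}\sqrt{\ln n}))$ features for fixed $\varepsilon\le1/2$ and large $n$. We also prove a bound of $n^{1-o(1)}/\varepsilon^2$ uniformly in $\varepsilon\le 1/2$. Second, we design an estimator that matches the first bound up to the constant in the exponent. Finally, we show that the same bounds hold with $r$ in place of $n$ under the promise $\|K\|\ge n/r$, for large $r$. In particular, no post-processing improves the worst-case $1/\sqrt q$ error rate of RFPI.

We borrow several ideas. Comparing a noisy channel with an erasure channel is the information-percolation method [11], [12]. Moment matching is a standard route to lower bounds, e.g., [13]. Our estimator uses the sparse eigenvalue statistic of [14] and, as in [15], polynomial approximation with estimated moments. The analysis in [15] assumes bounded fourth moments in every direction. Fourier features violate this assumption on lattice-like data, which is the main difficulty in Section III.

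## II. Lower Bound on the Number of Random Features

Let $k(x,y)=\exp(-\|x-y\|^2/2)$. For $x_1,\dots,x_n\in\mathbb R^p$, set $K(i,j)=k(x_i,x_j)$ and

$$Z(i,t)=\sqrt{2/q}\,\cos(w_t^Tx_i+b_t),\qquad t=1,\dots,q, \tag{1}$$

where $w_t\sim N(0,I)$ and $b_t\sim\mathrm{Unif}[0,2\pi]$ are all independent. An *estimator* is a possibly randomized function $\hat\Lambda$ of $Z$. It is *$\varepsilon$-accurate* if $|\hat\Lambda-\|K\||\le\varepsilon\|K\|$ with probability at least $2/3$, for every $p$ and every data set. Table I collects further notation.

TABLE I. Notations

| Symbol | Meaning |
|---|---|
| $A[S]$ | principal submatrix of $A$ on index set $S$ |
| $T_D$ | Chebyshev polynomial of degree $D$ |
| $\mathrm{KL}(X)$ | divergence between the laws of $X$ under two hypotheses |
| $\mathcal C(a)$ | law on the circle with density $1+2a\cos\phi$ relative to the uniform law |

Note that $\mathcal C(a)*\mathcal C(a')=\mathcal C(aa')$. We need two tools. The first is a form of the erasure comparison in [11].

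**Lemma II.1** (Erasure Comparison)**.** *Let $X=(X_j)$ be a finite family with one of two laws. Obtain each $Y_j$ independently from $X_j$ through a channel, the same under both hypotheses, with density $f_j(y|x)\ge1/2$ relative to a probability measure $U_j$. Suppose $\int(f_j(y|x)-1)^2dU_j(y)\le\tau/4$ for all $j,x$, where $\tau\le1$. If $S$ contains each index independently with probability $\tau$, then $\mathrm{KL}(Y)\le\mathbb E_S\mathrm{KL}(X_S)$.*

*Proof.* For one channel and input laws $P,P'$, the $\chi^2$ divergence of the outputs is at most

$$2\Big\|\int(f_j(\cdot|x)-1)\,d(P-P')(x)\Big\|_{L^2(U_j)}^2\le\frac\tau2\|P-P'\|_1^2 .$$

By Pinsker's inequality, the channel therefore contracts KL divergence by a factor $\tau$. Let $V$ be any collection of inputs and outputs with indices other than $j$. Applying the contraction conditionally on $V$ and using the chain rule gives

$$\mathrm{KL}(Y_j,V)\le(1-\tau)\mathrm{KL}(V)+\tau\,\mathrm{KL}(X_j,V).$$

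Apply this to each $j$ in turn. □

**Lemma II.2** (Equal Power Sums)**.** *Fix $\gamma>0$. For all large $D$, there are $N\le e^{5\sqrt\gamma D}$, $\mu^0\in[0,1]^N$ and $\mu^1\in[0,1+\gamma]^N$ such that $\max_c\mu^1_c=1+\gamma$ and $\sum_c(\mu_c^0)^l=\sum_c(\mu_c^1)^l$ for $l=1,\dots,D$.*

*Proof.* Let $Q(x)=T_D(2x-1)$, with roots $t_1,\dots,t_D\in(0,1)$. Put $a=1+\gamma=(1+\cosh\theta)/2$, so that $0<\theta\le2\sqrt\gamma$. The ellipse $\Gamma=\{(1+\cosh(2\theta+\mathrm i\phi))/2:\phi\in\mathbb R\}$ surrounds $[0,a]$, and $|Q|\le e^{4\sqrt\gamma D}$ on it.

For an integer $B\ge1$, the function $h(\zeta)=(1-a/\zeta)^{-1/B}$ is analytic off $[0,a]$, and $|h-1|=O_\gamma(1/B)$ on $\Gamma$. Let $\tilde Q$ be the polynomial part of the expansion of $Qh$ at infinity. It is real and has degree $D$. For $x\in[0,1]$,

$$|\tilde Q(x)-Q(x)|=\left|\frac1{2\pi}\oint_\Gamma\frac{Q(\zeta)(h(\zeta)-1)}{\zeta-x}d\zeta\right|=O_\gamma\big(e^{4\sqrt\gamma D}/B\big).$$

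Choose $B=O_\gamma(e^{4\sqrt\gamma D})$ so that this is below $1$. Since $Q$ alternates between $\pm1$ at $D+1$ points of $[0,1]$, the polynomial $\tilde Q$ has $D$ roots $\tilde t_j\in(0,1)$.

At infinity, $\tilde Q/(Qh)=1+O(x^{-D-1})$. Taking logarithms and comparing coefficients gives

$$B\sum_j\tilde t_j^{\,l}+a^l=B\sum_jt_j^l,\qquad l=1,\dots,D.$$

Let $\mu^0$ consist of $B$ copies of each $t_j$ and one zero. Let $\mu^1$ consist of $B$ copies of each $\tilde t_j$ and one $a$. Then $N=BD+1\le e^{5\sqrt\gamma D}$ for large $D$. □

### A. Main Result

**Theorem II.3.** *Let $\varepsilon\in(0,1/2]$. No estimator is $\varepsilon$-accurate if either*

*(a) $n\ge n_0(\varepsilon)$ and $q\le n\exp(-125\,\varepsilon^{1/4}\sqrt{\ln n})$, or*

*(b) $n$ exceeds an absolute constant and $q\le n\varepsilon^{-2}\exp(-105\sqrt{\ln n})$.*

*This holds already in dimension $p\le2n$, and even if the estimator sees all phases $w_t^Tx_i \bmod 2\pi$ and all offsets $b_t$.*

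*Proof.* Take $(s,\gamma)=(1,10\varepsilon)$ for (a) and $(s,\gamma)=(2\varepsilon,5)$ for (b). Asymptotics refer to $n\to\infty$ with $\gamma$ fixed, and are uniform in $s\in(0,1]$. Set

$$D=\lceil\gamma^{-1/4}\sqrt{\ln n}\rceil,\quad \Delta=e^{5\sqrt\gamma D},\quad \rho=\Delta^{-4},\quad \tau=s\Delta^6/n .$$

Then $\Delta^D\ge n^5$ and $\Delta=n^{o(1)}$, and $\Delta$ exceeds every fixed power of $\ln n$. Since $70\cdot10^{1/4}<125$ and $70\cdot5^{1/4}<105$, both cases give $q\le ns^{-2}\Delta^{-14}$. Hence

$$nq\tau^2\le\Delta^{-2},\qquad n\tau\rho^2\le\Delta^{-2}. \tag{2}$$

*Step 1: two random data sets.* Take $N\le\Delta$ and $\mu^0,\mu^1$ from Lemma II.2, and let $m=\rho n/N\ge n\Delta^{-5}$. Independently for each point $i$, draw a uniform label $\sigma_i\in\{1,\dots,N\}$, and declare the point active with probability $\rho$. Under hypothesis $h\in\{0,1\}$, put $a_i=(s\mu^h_{\sigma_i}/m)^{1/2}$ for active points and $a_i=0$ for the others. With the standard basis of $\mathbb R^{N+n}$, define

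$$x_i=\begin{cases}Re_{\sigma_i}+\sqrt{2\ln(1/a_i)}\;e_{N+i},&a_i>0,\\ Re_{N+i},&a_i=0.\end{cases}$$

For fixed $n,q,s$, we take $R$ so large that the limits below hold with negligible error.

As $R\to\infty$, an off-diagonal entry $K(i,j)$ tends to $a_ia_j$ if $\sigma_i=\sigma_j$, and to zero otherwise. A label $c$ with $m_c\ge1$ active points thus gives a block of norm $1+(m_c-1)s\mu_c^h/m$. By Chernoff's bound, all $m_c$ equal $(1+o(1))m$ with probability $1-o(1)$. On this event,

$$\|K\|\le\Lambda_0=1+s(1+o(1))\ \text{ if }h=0,\qquad \|K\|\ge\Lambda_1=1+s(1+\gamma-o(1))\ \text{ if }h=1 .$$

Since $s\gamma=10\varepsilon$,

$$(1-\varepsilon)\Lambda_1-(1+\varepsilon)\Lambda_0=(1-\varepsilon)(\Lambda_1-\Lambda_0)-2\varepsilon\Lambda_0\ge(1-o(1))\varepsilon>0 .$$

An $\varepsilon$-accurate estimator would therefore identify $h$ with probability $2/3-o(1)$ under each hypothesis. The offsets are independent of the phases and of $h$. It remains to show that the two laws of the phases have total variation distance $o(1)$.

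*Step 2: the phases as a chain of channels.* Condition on the labels and the $a_i$. As $R\to\infty$, the phases converge in total variation to $\theta_{\sigma_i,t}+g_{it}$. Here the $\theta_{c,t}$ are independent and uniform on the circle. The independent noises $g_{it}$ have $j$-th Fourier coefficient $a_i^{j^2}$, and are uniform when $a_i=0$.

Replacing the law of $g_{it}$ by $\mathcal C(a_i)$ costs at most $\sum_{j\ge2}a_i^{j^2}\le2a_i^4$ in total variation. Since $a_i^2\le\tau$, replacing all of them costs $o(1)$ by (2). The resulting array $\phi$ can be generated in three stages.

1. Let $\psi_{it}$ be $\theta_{\sigma_i,t}$ plus $\mathcal C(\alpha_{\sigma_i})$ noise, where $\alpha_c=\sqrt{\mu_c^h}/10\le1/4$.
2. Treat the rows of $\psi$ independently. With probability $\rho$, add $\mathcal C(\beta_1)$ noise to each entry of the row, where $\beta_1=1/\ln n$. Otherwise replace the row by independent uniform entries. Call the result $\xi$.
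3. Add $\mathcal C(\beta_2)$ noise to each entry of $\xi$, where $\beta_2=10\sqrt{s/m}\,\ln n$.

Only the first stage depends on $h$.

*Step 3: erasing entries, then rows.* The last channel has density at least $1/2$, and $\int(f-1)^2=2\beta_2^2\le\tau/4$. Lemma II.1 gives $\mathrm{KL}(\phi)\le\mathbb E\,\mathrm{KL}(\xi_S)$, where $S$ keeps each entry with probability $\tau$.

The laws of $\psi$ and $\xi$ are invariant under rotating any one column. An entry that is alone in its column is therefore uniform and independent of the other kept entries, under both hypotheses. Deleting it does not change the divergence.

Let $S'$ be $S$ without such entries, and let $d_i$ count its entries in row $i$. Each $d_i$ is binomial with mean at most $nq\tau^2\le\Delta^{-2}$. Thus

$$\Pr\{\max_id_i>D\}\le n\Delta^{-2D}\le n^{-9},\qquad \mathbb E|S'|^2\le n^2. \tag{3}$$

Suppose all $d_i\le D$. The row channel restricted to $S'$ has density at least $1-\rho$, and

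$$\int(f-1)^2=\rho^2\big((1+2\beta_1^2)^{d_i}-1\big)\le\rho^2/4 .$$

Keep each row independently with probability $\rho^2$, again delete entries that are alone in their columns, and call the remaining set $S''$. Lemma II.1 gives $\mathrm{KL}(\xi_{S'})\le\mathbb E[\mathrm{KL}(\psi_{S''})\mid S]$.

*Step 4: small components carry no information.* View $S''$ as a bipartite graph on rows and columns. The restrictions of $\psi$ to its connected components are independent. On a component with edge set $F$, the density is

$$\mathbb E_{\sigma,\theta}\prod_{(i,t)\in F}\big(1+2\alpha_{\sigma_i}\cos(\psi_{it}-\theta_{\sigma_i,t})\big). \tag{4}$$

This is a symmetric polynomial in $\alpha_1,\dots,\alpha_N$ of degree at most $|F|$. It is even in each $\alpha_c$, as we see by shifting every $\theta_{c,t}$ by $\pi$.

If $|F|\le2D$, then (4) is a symmetric polynomial of degree at most $D$ in the $\mu_c^h$. It is therefore determined by their first $D$ power sums, and does not depend on $h$. So $\mathrm{KL}(\psi_{S''})=0$ unless some component has more than $2D$ edges.

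*Step 5: large components are rare.* Every nonempty column of $S''$ has degree at least two. A component can thus be grown from one row by moves of two kinds:

- add a new column with two edges, at least one going to a row already reached;
- add a new edge at a column already reached.

A component with more than $2D$ edges allows $D$ moves. Before each of these moves, at most $D$ rows and $D$ columns have been reached. Sum, over the possible next moves, the probability that the new edges lie in $S$ and, for the second kind, that any new row is kept. By (2), this sum is at most

$$Dnq\tau^2+Dn\tau\rho^2+D^2\tau\le\Delta^{-1}.$$

So a large component exists with probability at most $n\Delta^{-D}\le n^{-4}$.

Finally, the density (4) lies between $2^{-|F|}$ and $(3/2)^{|F|}$ for any edge set $F$. By data processing, both $\mathrm{KL}(\xi_{S'})$ and $\mathrm{KL}(\psi_{S''})$ are always at most $|S'|\ln3$. Cauchy–Schwarz and (3) now give

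$$\mathrm{KL}(\phi)\le\ln3\cdot n\sqrt{n^{-9}+n^{-4}}=o(1).$$

Pinsker's inequality completes the proof. □

### B. Implications of the Main Result

Theorem II.3 shows that an accurate estimator needs a feature matrix with $n^{2-o(1)}$ entries in the worst case. The bound also extends to the regime of large norms considered in [1].

**Corollary II.4.** *Let $n\ge r$, and require accuracy only when $\|K\|\ge n/r$. Theorem II.3 still holds with $n$ replaced by $r$ in (a) and (b), and with the constants $125$ and $105$ replaced by $126$ and $106$.*

*Proof.* Take the construction on $\lfloor r/2\rfloor$ points, and repeat each point $\lceil n/r\rceil$ times. This uses at most $n$ points. Place each remaining point at distance $R$ along a fresh coordinate axis. The norm is at least $n/r$, and as $R\to\infty$ it is multiplied by exactly $\lceil n/r\rceil$. The added phases are copies of old ones or independent uniform variables, so the same proof applies. □

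Taking $r$ to be a large constant shows that $\Omega(\varepsilon^{-2})$ features are necessary even when $\|K\|=\Theta(n)$. Access to the frequencies does not help either.

**Corollary II.5.** *Without the restriction $p\le 2n$, Theorem II.3 also holds for estimators that see $W=[w_1,\dots,w_q]$.*

*Proof.* Embed the data in $\mathbb R^p$ and apply a uniformly random rotation $O$. Then $V=O^TW$ is standard Gaussian and independent of $O$. The phases depend on $V$ only through its first $N+n$ rows $V_1$. Let $V_2$ denote the other rows.

Given $V$, the law of $W=OV$ depends only on $V_1^TV_1+V_2^TV_2$. By the local central limit theorem, the Wishart matrix $V_2^TV_2$ is asymptotically invariant in total variation under any fixed symmetric shift as $p\to\infty$. Hence $W$ is asymptotically independent of the phases, with the same law under both hypotheses. □

## III. An Estimator with Sublinearly Many Random Features

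We now show that Theorem II.3(a) is tight. The top eigenvector of $K$ is nonnegative. It is therefore either concentrated on few coordinates, or correlated with $v_0=\mathbf 1/\sqrt n$. A sparse eigenvalue handles the first case, and the moments $\nu_j=v_0^TK^jv_0$ handle the second.

Fix $\varepsilon\in(0,1/2]$. We use the absolute constants $\eta_0=10^{-1604}$, $\eta=\eta_0/200$ and $c_0=\sqrt\eta/20$, which we have not optimized. Set

$$L=c_0\varepsilon^{1/4}\sqrt{\ln n},\quad J=\lceil4L/\sqrt\varepsilon\rceil,\quad q_0=\lceil ne^{-L}\rceil,\quad n_1=\lceil ne^{-2L}\rceil,\quad \delta=n^{-0.4}.$$

Write $[x]_\delta=x\,\mathbb 1\{x\ge\delta\}$ and $\Lambda=\|K\|\ge1$. Let $z$ denote a column of $\sqrt q\,Z$, so that $\mathbb Ezz^T=K$ and $|z_i|\le\sqrt2$.

---

**Algorithm 1** Norm Estimation from Sparse Eigenvalues and Moments

**Input:** $q=(J+1)q_0$ columns $z$, split into equal batches $0,\dots,J$.

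1: Let $\hat K_t$ be the average of $zz^T$ over batch $t$. If $\|\hat K_0\|\ge e^{2L}$, output $\|\hat K_0\|$ and stop.

2: Set $\hat\Lambda_1=\max_{|S|\le n_1}\|\hat K_0[S]\|$.

3: Let $\hat M(i,j,h,l)$ be the average of $z_iz_jz_hz_l$ over batch $0$. Set $B=\{i:\sum_{j,h,l}[\hat M(i,j,h,l)]_\delta>2n^{2-\eta}\}$.

4: For $t\ge1$, obtain $A_t$ from $\hat K_t$ by replacing each entry $(i,j)\in B\times B$ with $[\hat K_0(i,j)]_\delta$. Set $\hat\nu_0=1$ and $\hat\nu_j=v_0^TA_j\cdots A_1v_0$ for $1\le j\le J$.

5: Obtain $\hat g(y)$ from the polynomial $T_J(2x/y-1)$ by replacing each $x^j$ with $\hat\nu_j$. Set $\hat\Lambda_2=\sup(\{1\}\cup\{y\ge1:\hat g(y)\ge2\})$.

**Output:** $\max(\hat\Lambda_1,\hat\Lambda_2)$.

---

Steps 3 and 4 deal with points whose features can align and inflate the variance, as happens on a lattice. We will show that such points have few neighbors of the same kind, so their mutual interactions can be recovered by thresholding.

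We use four published inequalities.

**Lemma III.1.** *(i) [3] If $E_t$ are independent zero-mean symmetric n-by-n matrices with $\|E_t\|\le c$ and $\sigma^2=\|\sum_t\mathbb EE_t^2\|$, then $\Pr\{\|\sum_tE_t\|\ge u\}\le2n\exp(-\frac{u^2/2}{\sigma^2+cu/3})$.*

*(ii) [16, Lemma 3.5] Let $y_1,\dots,y_{q_0}\in[-\sqrt2,\sqrt2]^n$ with $q_0\le n$, and let $\epsilon_t$ be independent random signs. For an absolute constant $C$,*

$$\mathbb E\max_{|S|\le n_1}\Big\|\sum_t\epsilon_t(y_ty_t^T)[S]\Big\|\le C\sqrt{n_1}\,\ln^2n\,\max_{|S|\le n_1}\Big\|\sum_t(y_ty_t^T)[S]\Big\|^{1/2}.$$

*(iii) [17] For $\ell\ge2$ and $\ell'=\ell/(\ell-1)$, the Fourier transform ratio $\|\hat f\|_\ell/\|f\|_{\ell'}$ on $\mathbb R^p$ is maximized by Gaussian functions.*

*(iv) [18, Lemma 1] If $Y_1,\dots,Y_{n'}$ are i.i.d. vectors with $\|Y_1\|^2\le r$ and $\|\mathbb EY_1Y_1^T\|\le1$, then*

$$\Pr\Big\{\Big\|\frac1{n'}\sum_tY_tY_t^T-\mathbb EY_1Y_1^T\Big\|\ge u\Big\}\le(2n')^2\exp\Big(-\frac{n'u^2}{16r+8ru}\Big).$$

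### A. Alignment of Random Features

The next lemma shows that many separated points in a small ball very rarely have aligned phases. A second-moment bound would give a failure probability no smaller than $1/m$, which is too weak for our purpose.

**Lemma III.2.** *Let $m\ge32$, and let $y_1,\dots,y_m\in\mathbb R^p$ satisfy $\|y_j\|^2\le400\ln m$ and $\|y_i-y_j\|^2\ge8\ln m$ for $i\ne j$. Put $F(w)=\frac1m\sum_je^{\mathrm iw^Ty_j}$. For $w\sim N(0,I)$,*

$$\Pr\{|F(w)|\ge m^{-\eta_0}\}\le m^{-200}.$$

*Proof.* We first bound a moment at one scale. For a probability vector $\pi$ with largest entry $\pi_*$, let $F_\pi(w)=\sum_j\pi_je^{\mathrm iw^Ty_j}$. We claim that for every $w_0$ and every real $\ell\ge3$,

$$\mathbb E_{w\sim N(w_0,I/\ell)}|F_\pi(w)|^\ell\le4\pi_*. \tag{5}$$

Let $\varphi$ be the standard Gaussian density and $f(x)=\sum_j\pi_je^{\mathrm iw_0^Ty_j}\varphi(x-y_j)$. The left side of (5) equals $(\|\hat f\|_\ell/\|\hat\varphi\|_\ell)^\ell$. By Lemma III.1(iii), it is at most $(\|f\|_{\ell'}/\|\varphi\|_{\ell'})^\ell$.

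Put $u_{ij}(x)=\varphi(x+y_i-y_j)/\varphi(x)$, and let $x\sim N(0,I/\ell')$. Bounding $|f|$ by $\sum_j\pi_j\varphi(\cdot-y_j)$ gives

$$\frac{\|f\|_{\ell'}^{\ell'}}{\|\varphi\|_{\ell'}^{\ell'}}\le\sum_i\pi_i\,\mathbb E\Big(\sum_j\pi_ju_{ij}\Big)^{\ell'-1}\le\pi_*^{\ell'-1}\max_i\Big(\sum_j\mathbb E\sqrt{u_{ij}}\Big)^{2(\ell'-1)}.$$

The last step uses $\sum_j u_{ij}\le(\sum_j\sqrt{u_{ij}})^2$ and Jensen's inequality, since $2(\ell'-1)\le1$. A Gaussian integral gives $\mathbb E\sqrt{u_{ij}}\le e^{-\|y_i-y_j\|^2/8}$, so the sum over $j$ is at most $2$. Raising to the power $\ell/\ell'=1/(\ell'-1)$ proves (5).

We now add up the cost of alignment over many scales. The event in the lemma has some probability $P>0$, since it contains a neighborhood of zero. Let $W_0$ be a standard Gaussian vector conditioned on this event. Let $W_s$ be $W_0$ plus an independent Brownian motion at time $s$. Let $\Phi(s)$ be the KL divergence of $W_s$ from $N(0,(1+s)I)$. Then $0\le\Phi(s)\le\Phi(0)=\ln(1/P)$.

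Take $s'\le10^{-4}$ and $s=10^{-4}s'$, with $s\ge\eta_0$. By the chain rule, $\Phi(s)-\Phi(s')$ is the expected divergence of the law of $W_s$ given $W_{s'}$ from

$$N\Big(\frac{1+s}{1+s'}W_{s'},\,I/\ell\Big),\qquad \ell=\frac{1+s'}{(1+s)(s'-s)}\in[3,2/s'].$$

The Donsker–Varadhan inequality and (5) give, for every $\pi$,

$$\Phi(s)-\Phi(s')\ge\ell\,\mathbb E\ln|F_\pi(W_s)|-\ln(4\pi_*). \tag{6}$$

We choose $\pi$ at random. For an independent $g\sim N(0,I)$, set

$$N_g=\frac1m\sum_je^{-\sqrt s\,g^Ty_j},\qquad \pi_j=\frac{e^{-\sqrt s\,g^Ty_j}}{mN_g}.$$

Then $F_\pi(W_s)=F(W_0+\zeta)/N_g$, where $\zeta=W_s-W_0+\mathrm i\sqrt s\,g$. The vector $\zeta$ is independent of $W_0$, and its law is invariant under multiplication by $e^{\mathrm i\phi}$. Applying Jensen's formula to the entire function $t\mapsto F(W_0+t\zeta)$ yields

$$\mathbb E\ln|F(W_0+\zeta)|\ge\mathbb E\ln|F(W_0)|\ge-\eta_0\ln m.$$

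Jensen's inequality gives $0\le\mathbb E\ln N_g\le200s\ln m$. The standard bound on the maximum of $m$ Gaussians then gives

$$\mathbb E\ln\pi_*\le(\sqrt{800s}-1)\ln m\le-0.99\ln m.$$

Averaging (6) over $g$, we obtain

$$\Phi(s)-\Phi(s')\ge\Big(0.99-\frac{2\cdot201s}{s'}\Big)\ln m-\ln4\ge\frac12\ln m .$$

Summing over $s'=10^{-4j}$ for $j=1,\dots,400$ gives $\ln(1/P)\ge200\ln m$. □

Let $M(i,j,h,l)=\mathbb Ez_iz_jz_hz_l$. Averaging over the offset gives

$$M(i,j,h,l)=\tfrac12\big[k(x_l,x_i+x_j-x_h)+k(x_l,x_i-x_j+x_h)+k(x_l,-x_i+x_j+x_h)\big]\ge0. \tag{7}$$

Define $\omega_i=\sum_{j,h,l}M(i,j,h,l)=\mathbb E[z_i(\mathbf 1^Tz)^3]$ and $H=\{i:\omega_i>n^{2-\eta}\}$. In the rest of this section, asymptotics refer to $n\to\infty$ with $\varepsilon$ fixed, and are uniform over data sets.

**Lemma III.3.** *Suppose $\Lambda\le2e^{2L}$ and $n$ is large. Every ball of radius $2\sqrt{\ln n}$ contains $x_i$ for at most $n^{0.1}$ indices $i\in H$.*

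*Proof.* Suppose some ball contains more, and put $m=\lceil n^{0.01}\rceil$. Each row of $K$ has squared norm at most $\Lambda^2$, so at most $\Lambda^2m^8=n^{0.08+o(1)}$ of its entries exceed $m^{-4}$. We can therefore greedily choose $m$ indices of $H$ in the ball whose points have pairwise squared distances at least $8\ln m$.

After subtracting the center of the ball, these points satisfy the conditions of Lemma III.2. The average of their features has absolute value at most $\sqrt2|F(w)|$. Also, $\mathbb E|\mathbf 1^Tz|^3\le\sqrt2n\,\mathbb E(\mathbf 1^Tz)^2\le\sqrt2n^2\Lambda$. The average of $\omega_i$ over the chosen indices is thus at most

$$2m^{-\eta_0}n^2\Lambda+4n^3m^{-200}\le n^{2-2\eta+o(1)}.$$

This contradicts their membership in $H$. □

**Lemma III.4.** *Suppose $\Lambda\le2e^{2L}$. With probability $1-o(1)$, batch $0$ is such that $\|A_t[B]-K[B]\|\le3n^{-0.3}$, and such that for all $t\ge1$ and fixed unit vectors $u,v$,*

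$$\Pr\{|u^T(A_t-K)v|>n^{-\eta/20}\mid\text{batch }0\}\le n^{-\eta/15+o(1)}.$$

*Proof.* By Hoeffding's inequality, with probability $1-o(1)$ all entries of $\hat K_0$ and $\hat M$ are within $\delta/2$ of their means. Fix such a batch. Entrywise,

$$[\hat M]_\delta\le2M,\qquad M\le2[\hat M]_\delta+M\,\mathbb 1\{M<2\delta\}. \tag{8}$$

The first inequality shows that $B\subseteq H$. By Lemma III.3, each row of $K[B]$ has at most $n^{0.1}$ entries above $n^{-2}$. Each of these is estimated within $2\delta$, and all other entries are estimated as zero. Bounding the norm by the largest absolute row sum proves the first claim.

Let $G$ be the complement of $B$. The second inequality in (8) gives

$$\sum_{i\in G}\omega_i\le4n^{3-\eta}+\sum_{i,j,h,l}M(i,j,h,l)\,\mathbb 1\{M(i,j,h,l)<2\delta\}.$$

By the symmetry of $M$, the terms with $l\notin H$ contribute at most $\sum_{l\notin H}\omega_l\le n^{3-\eta}$. For fixed $i,j,h$, equation (7) and Lemma III.3 show that all but $3n^{0.1}$ indices $l\in H$ have $M\le2n^{-2}$. The terms with $l\in H$ thus contribute at most $n^3(6n^{0.1}\delta+2/n)=O(n^{2.7})$. Hence

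$$\sum_{i\in G}\omega_i\le6n^{3-\eta}. \tag{9}$$

Every vector $v$ satisfies

$$\mathbb E(v^Tz)^4\le2\|v\|_1^2\,\Lambda\|v\|^2. \tag{10}$$

Let $u$ be supported on $G$ with $\|u\|\le1$. Split $u=u'+u''$, where $u'$ keeps the entries of absolute value at most $n^{-1/2+\eta/6}$. Since $M\ge0$, inequality (9) gives $\mathbb E(u'^Tz)^4\le6n^{1-\eta/3}$. Since $\|u''\|_1\le n^{1/2-\eta/6}$, inequality (10) gives $\mathbb E(u''^Tz)^4\le2n^{1-\eta/3}\Lambda$. For any $\|v\|\le1$, Cauchy–Schwarz and (10) now yield

$$\mathrm{Var}(u^T\hat K_tv)\le q_0^{-1}\,\mathbb E(u^Tz)^2(v^Tz)^2\le n^{-\eta/6+o(1)}. \tag{11}$$

For general unit vectors $u,v$, use subscripts to denote restrictions and write

$$u^T(A_t-K)v=u_G^T(\hat K_t-K)v+u_B^T(\hat K_t-K)v_G+u_B^T(A_t-K)v_B .$$

The last term is at most $3n^{-0.3}$ in absolute value. The first two have mean zero and variances bounded by (11). Chebyshev's inequality proves the second claim. □

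### B. Estimation Guarantee

**Theorem III.5.** *Fix $\varepsilon\in(0,1/2]$. For large $n$, Algorithm 1 uses at most $n\exp(-\frac{c_0}2\varepsilon^{1/4}\sqrt{\ln n})$ features. It estimates $\|K\|$ within relative error $\varepsilon$ with probability $1-o(1)$, uniformly over all dimensions and data sets.*

*Proof.* The number of features is $(J+1)q_0\le ne^{-L/2}$.

Since $\|z\|^2\le2n$, Lemma III.1(i) applies with $c\le2n/q_0$ and $\sigma^2\le2n\Lambda/q_0$. With probability $1-o(1)$, all batches satisfy

$$\|\hat K_t-K\|=O\big(\sqrt{\Lambda e^L\ln n}+e^L\ln n\big)=o\big(\max(\Lambda,e^{2L})\big). \tag{12}$$

On this event, any output of Step 1 is accurate, and Step 1 does give an output if $\Lambda>2e^{2L}$. It remains to analyze Steps 2–5 when $\Lambda\le2e^{2L}$.

*Sparse eigenvalue.* Let $\mathcal E=\mathbb E\max_{|S|\le n_1}\|(\hat K_0-K)[S]\|$. Symmetrization and Lemma III.1(ii) give

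$$\mathcal E\le2C\sqrt{n_1/q_0}\,\ln^2n\,\sqrt{\mathcal E+\Lambda},$$

so $\mathcal E=o(\Lambda)$. By Markov's inequality, with probability $1-o(1)$,

$$\hat\Lambda_1=\max_{|S|\le n_1}\|K[S]\|\pm o(\Lambda). \tag{13}$$

*Moments.* By (12) and Lemma III.4, with probability $1-o(1)$ we have $\|A_t\|\le2\|\hat K_t\|+\Lambda+1\le9e^{2L}$ for every $t$. Telescoping gives

$$\hat\nu_j-\nu_j=\sum_{t=1}^j(K^{j-t}v_0)^T(A_t-K)(A_{t-1}\cdots A_1v_0).$$

In the $t$-th term, both outer vectors are determined by the batches before $t$. Lemma III.4 and a union bound over at most $J^2$ terms show that, with probability $1-o(1)$,

$$\max_{j\le J}|\hat\nu_j-\nu_j|\le Jn^{-\eta/20}(9e^{2L})^J.$$

Let $g(y)=v_0^TT_J(2K/y-I)v_0$. The absolute values of the coefficients of $T_J(2x-1)$ sum to $T_J(3)\le6^J$. Also $2LJ=(8c_0^2+o(1))\ln n$, and $8c_0^2=\eta/50$. Therefore

$$\sup_{y\ge1}|\hat g(y)-g(y)|\le n^{\eta/50-\eta/20+o(1)}=o(1). \tag{14}$$

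*Combining the estimates.* For $y\ge\Lambda$ we have $|g(y)|\le1$. So (13) and (14) show that the output is at most $(1+o(1))\Lambda$.

For the other direction, let $u\ge0$ be a unit top eigenvector of $K$, which exists by the Perron–Frobenius theorem. Suppose first that $(v_0^Tu)^2<e^{-3L}$, which means $\|u\|_1^2<ne^{-3L}$. Let $S$ index the $n_1$ largest entries of $u$. Then $\|u-u_S\|^2\le\|u\|_1^2/n_1\le e^{-L}$, and so

$$\|K[S]\|\ge u_S^TKu_S\ge\Lambda(u^Tu_S)^2=(1-o(1))\Lambda.$$

By (13), $\hat\Lambda_1\ge(1-o(1))\Lambda$.

Suppose instead that $(v_0^Tu)^2\ge e^{-3L}$, and put $y=\Lambda/(1+\varepsilon/2)$. We have $T_J\ge-1$ on $[-1,\infty)$, and $T_J(1+\varepsilon)\ge\frac12(1+\sqrt{2\varepsilon})^J\ge\frac12e^{3.5L}$. Hence

$$g(y)\ge e^{-3L}T_J(1+\varepsilon)-1\ge3.$$

If $y\ge1$, then (14) gives $\hat\Lambda_2\ge y$. If $y<1$, this holds by the definition of $\hat\Lambda_2$. In every case the output is at least $(1-\varepsilon)\Lambda$. □

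**Corollary III.6.** *Fix $\varepsilon\in(0,1/2]$, and let $n\ge r\ge r_0(\varepsilon)$. Under the promise $\|K\|\ge n/r$ with $r$ known, the minimum number of features for an $\varepsilon$-accurate estimator is*

$$r\exp\big(-\Theta(\varepsilon^{1/4}\sqrt{\ln r})\big),$$

*with absolute constants in $\Theta$. The case $r=n$ covers all data sets.*

*Proof.* The lower bound is Corollary II.4. For the upper bound, sample $n'=\lceil r\ln^2r\rceil$ rows of $Z$ with replacement, and let $K'$ be the kernel matrix of the sampled points. Apply Lemma III.1(iv) to a uniformly random column of $\sqrt{n/\Lambda}\,K^{1/2}$, which has squared norm at most $r$ and second moment $K/\Lambda$. This gives $(n/n')\|K'\|=(1+o(1))\Lambda$ with probability $1-o(1)$ as $r\to\infty$. Run Algorithm 1 on the sampled rows with accuracy $\varepsilon/2$, and multiply its output by $n/n'$. □

## IV. Conclusion and Future Work

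For the Gaussian kernel in unrestricted dimension and fixed $\varepsilon\le1/2$, estimating the spectral norm from i.i.d. Fourier features alone takes $n\exp(-\Theta(\varepsilon^{1/4}\sqrt{\ln n}))$ features in the worst case, for large $n$. The estimator $\|Z\|^2$ behind RFPI is thus within a factor $n^{o(1)}$ of optimal. The best possible saving is nevertheless larger than every power of $\ln n$.

The upper bound is asymptotic, has a very small constant in the exponent, and requires a search over subsets. It remains open whether a polynomial-time estimator can succeed with $o(n)$ features, and what the best constant in the exponent is. Our lower bound also leaves open the cases of fixed dimension and of data-dependent frequencies.
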